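# Propagation of Belief Functions with Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study belief functions given by a relatively open convex constraint on the variables and a finite-dimensional noise vector jointly. The noise has a continuous density whose suprema over unit cubes are summable. Gaussian belief functions, linear equations with heavy-tailed errors, and Dempster's random polytopes are examples. Combination is shown to be independent of the representation and to satisfy the Shafer-Shenoy axioms, even when the focal sets meet with probability zero. Every noncontradictory combination is the limit of Dempster's rule on finite grids, provided focal sets are randomly shifted before rounding. Under three stated requirements on the rule, a random flat of fixed dimension can be combined associatively with Gaussian belief functions only if its direction is not random.

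## 1. INTRODUCTION

Liu (1995) proved that Gaussian belief functions satisfy the axioms of Shenoy and Shafer (1990), so that their marginals can be computed in join trees. The finite theory does not give this at once. Continuous focal sets often meet with probability zero, and Dempster's normalization is then undefined. Liu therefore worked with explicit Gaussian formulas, and remarked that a justification by passage to the limit from the finite case had not been carried out.

The Gaussian calculus was developed further by Liu (1996, 1999) and Monney (2003). Kohlas and Monney (2008) treat functional models by conditioning the noise on consistency. Stein and Samuelson (2023a) show that Gaussian relations form a hypergraph category, and Stein *et al.* (2024) give complete equational theories for quadratic relations and extended Gaussians. Broader calculi are also known. Random mappings form an information algebra when conflict is not normalized away (Kohlas 2017). Convex bifunctions contain the Gaussian calculus, but eliminate variables by optimization instead of integration (Stein and Samuelson 2023b). To my knowledge, this work supplies neither the missing limit nor a calculus of random convex sets in which consistency may have probability zero.

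This article supplies both. Linear equations are replaced by convex constraints on noise and variables jointly. Gaussian densities are replaced by continuous densities satisfying a summability condition. We prove the Shafer-Shenoy axioms for the resulting class, and Liu's theorem is a special case.

The main difficulty is the Borel paradox. A belief function has many representations, and conditioning on a null event might give different answers for different ones. A message in a join tree would then have to carry more than a belief function on the separator. We exclude this by proving that combination is a limit of Dempster's rule on finite frames. Hannig (2013) used discretization against the Borel paradox in fiducial inference. The random shift in our discretization is the dither of quantization theory (Schuchman 1964).

Section 2 introduces convex models. Sections 3 and 4 describe combination by restriction of the noise and by finite approximation, and prove that the two agree when the evidence is not contradictory. Section 5 shows how associativity fails outside the class. Section 6 proves the axioms.

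## 2. REPRESENTATION BY CONVEX MODELS

Let $U$ be a finite-dimensional real vector space of variables. A *label* is a subspace $L\subseteq U$, and its configuration space $S_L$ is the dual of $L$. For $M\subseteq L$ we write $x|M$ for the restriction of $x\in S_L$, and likewise for sets of configurations. A *flat* is an affine subspace, and $|\cdot|$ is the maximum norm. Lebesgue measure on a single point is the unit mass.

A belief function with label $L$ is the law of a nonempty random closed subset of $S_L$, its focal set. The law is determined by the plausibilities of open sets, that is, by the probabilities of meeting them. The closed subsets of $S_L$ form a compact metrizable space $\mathcal F(S_L)$ in the Fell topology. Here $F_j\to F$ means that each point of $F$ is a limit of points of $F_j$, and that each subsequential limit of points of $F_j$ lies in $F$. See Molchanov (2005) for these facts. Convergence of belief functions means weak convergence on $\mathcal F(S_L)$. For each label we also admit a contradictory element $\bot$.

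A convex set is *relatively open* if it is open in its affine hull. We use the following standard facts (Rockafellar 1970, Section 6).

**Lemma 1.** Finite products, finite intersections, affine images and affine preimages of relatively open convex sets are relatively open and convex. Such a set $K$ is the relative interior of its closure. If a flat $A$ meets $K$, then $\operatorname{cl}(K\cap A)=(\operatorname{cl}K)\cap A$.

A *convex model* with label $L$ is a pair $(K,f)$ of the following kind. The set $K\subseteq\mathbb R^p\times S_L$ is relatively open and convex. Its projection on $\mathbb R^p$ is denoted by $O$. The function $f:O\to[0,\infty)$ is continuous and, extended by zero, satisfies Wiener's condition

$$\sum_{z\in\mathbb Z^p}a_z<\infty,\qquad a_z=\sup\{f(\omega):\omega\in z+[0,1)^p\}.\tag{1}$$

Put $F(w)=\sum_z a_z1\{|w-z|\le2\}$. This function is integrable on every flat, and

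$$f(\omega)\le F(w)\quad\text{whenever }|\omega-w|\le1.\tag{2}$$

Write $\Gamma(\omega)=\{x:(\omega,x)\in K\}$. The *core* of the model is the union of the sets $\Gamma(\omega)$ with $f(\omega)>0$. If the core is empty, the model represents $\bot$. Otherwise $f$ has a finite positive integral on $\operatorname{aff}O$. We then draw the noise $\omega$ with density proportional to $f$, and the model represents the law of $\operatorname{cl}\Gamma(\omega)$. This is measurable, because the set of $\omega$ for which $\Gamma(\omega)$ meets a given open set is open in $O$. We call the objects so represented *convex-model belief functions*.

**Example 1.** Let $(C,B,L,\pi,E)$ be a Gaussian belief function in Liu's notation. Thus $C\subseteq B\subseteq L$, and the variables in $B$ have expectation $E$ and covariance $\pi$ with null space $C$. Take

$$O=\{\omega\in S_B:\omega|C=E|C\},\qquad K=\{(\omega,x):\omega\in O,\ x|B=\omega\},$$

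and let $f$ be the Gaussian density on $O$. Laplace, Student and Cauchy densities may be used instead, as may finite mixtures of these. Shrinking $O$ to a bounded relatively open convex set allows uniform errors.

**Example 2.** An inequality $x(V)<\omega$ with Gaussian or logistic $\omega$ describes a binary or censored observation. A fixed relatively open convex constraint is a model with $p=0$. In Dempster's (1966) multinomial model, an observation of category $j$ gives the constraints $x_l-x_j<\omega_l-\omega_j$ for $l\ne j$. Here $x$ is the vector of log-odds, and the $\omega_l$ are logarithms of independent standard exponential variables. Finally, let $\ell$ be a finite convex function with infimum zero. The constraint $\ell(x)<\omega$, with $\omega$ standard exponential, gives the consonant belief function with contour function $e^{-\ell}$.

Superfluous noise can be integrated out.

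**Lemma 2.** Suppose the core is nonempty, $\tau$ is an affine map of $\operatorname{aff}O$ onto $\mathbb R^q$, and $\Gamma(\omega)$ depends on $\omega\in O$ only through $\tau(\omega)$. Then the same belief function has a convex model with noise in $\mathbb R^q$. If every $\Gamma(\omega)$ is a flat, such a $\tau$ exists with $q\le\dim L$.

*Proof:* Choose affine coordinates $(u,v)$ on $\operatorname{aff}O$ with $u=\tau(\omega)$. Condition (1) holds in these coordinates, since a unit cube of either system meets boundedly many unit cubes of the other. Put

$$K'=\{(\tau(\omega),x):(\omega,x)\in K\},\qquad f'(u)=\int f(u,v)\,dv.$$

Condition (1) for $f$ implies (1) for $f'$. It also gives an integrable bound on $f(u,\cdot)$ that is locally uniform in $u$. If $u_j\to u\in\tau(O)$, then $f(u_j,v)\to f(u,v)$ unless $(u,v)\in\operatorname{cl}O\setminus O$. By Lemma 1 the exceptional $v$ form the boundary of a convex set, which is null. Hence $f'$ is continuous on $\tau(O)$, and $(K',f')$ is the required model.

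Each $\Gamma(\omega)$ is open in the corresponding section of $\operatorname{aff}K$. If it is a flat, it equals that section. The sections are cosets of one subspace and depend affinely on $\omega$, which gives the last assertion. ∎

## 3. COMBINATION BY RESTRICTING THE NOISE

The *marginal* of $(K,f)$ on $M\subseteq L$ is $(K^{\downarrow M},f)$, where

$$K^{\downarrow M}=\{(\omega,x|M):(\omega,x)\in K\}.$$

The plausibility it gives an open set is the original plausibility of the inverse image of that set. So it represents a belief function $\mathrm{Bel}^{\downarrow M}$ that depends only on $\mathrm{Bel}$.

Let $(K_i,f_i)$, $i=1,\dots,m$, have labels $L_i$, and put $L=L_1+\dots+L_m$. Their *product* consists of

$$K=\{(\omega_1,\dots,\omega_m,x):x\in S_L,\ (\omega_i,x|L_i)\in K_i\text{ for all }i\}\tag{3}$$

and the restriction of $\prod_i f_i(\omega_i)$ to the projection $O$ of $K$. By Lemma 1 and (1), this is a convex model. Its core consists of those $x$ for which every $x|L_i$ lies in the $i$th core. Note that $O$ may have smaller dimension than $\prod_iO_i$.

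The product is unchanged if each $K_i$ is replaced by its *vacuous extension* $\{(\omega_i,x):x\in S_L,\ (\omega_i,x|L_i)\in K_i\}$. We make this replacement whenever focal sets with different labels are intersected.

**Theorem 1.**

(i) The product of two Gaussian models from Example 1 represents Liu's combination if the certainty hyperplanes meet, and $\bot$ otherwise.

(ii) If the independent sets $\Gamma_i(\omega_i)$ have a common point with positive probability, the product represents the law of $\operatorname{cl}\bigcap_i\Gamma_i(\omega_i)$ given this event.

(iii) Suppose a model represents a probability distribution $\mu$ on $S_L$. Its product with the Gaussian model of a density $g$ on $S_L$ represents the distribution proportional to $g\mu$.

*Proof:* (i) The set $O$ is affinely isomorphic to the set of $\omega\in S_{B_1+B_2}$ that take the prescribed values on $C_1$ and $C_2$. The focal sets are $\{x:x|(B_1+B_2)=\omega\}$, and the density is proportional to $f_1(\omega|B_1)f_2(\omega|B_2)$. Thus the certainty hyperplanes are intersected, and the quadratic and linear terms of the exponents are restricted and added. This is the rule in Theorem 4 of Liu (1995).

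(ii) The event is $\{\omega\in O\}$. Since it has positive probability, $\operatorname{aff}O=\prod_i\operatorname{aff}O_i$. Restriction of the density is then ordinary conditioning.

(iii) In the first model $\Gamma_1(\omega)=\{x(\omega)\}$ with $x(\cdot)$ affine. The noise set of the product is the graph of $x(\cdot)$ over $O_1$, and its density is proportional to $f_1(\omega)g(x(\omega))$. ∎

## 4. COMBINATION BY DEMPSTER'S RULE ON FINITE FRAMES

Choose a basis of $L$, so that $S_L=\mathbb R^n$, and put $Q=(-\frac12,\frac12)^n$. Fix a probability density $\kappa$ on $\mathbb R$ with bounded support, which may be arbitrarily short. For $h,R>0$ consider the finite frame

$$\Theta=\{y\in h\mathbb Z^n:|y|\le R\}.$$

A focal set $\Gamma$ is *rounded* to $\Theta\cap(\Gamma+h\eta+hQ)$, where $\eta$ is independent of $\Gamma$ and has independent coordinates with density $\kappa$. In words, we shift $\Gamma$ by $h\eta$ and keep the grid points whose cells it meets.

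Let $\mathrm{Bel}^{h,R}$ be the law of the rounded set, given that it is nonempty. Since $Q$ is open, $\Gamma$ and $\operatorname{cl}\Gamma$ have the same rounding. Hence $\mathrm{Bel}^{h,R}$ depends on $\mathrm{Bel}$ and not on its model.

Dempster's combination of $\mathrm{Bel}_1^{h,R},\dots,\mathrm{Bel}_m^{h,R}$ is the law of

$$\Delta=\Theta\cap\bigcap_i\big(\Gamma_i(\omega_i)+h\eta_i+hQ\big)$$

given $\Delta\ne\emptyset$, where all $\omega_i$ and $\eta_i$ are independent. To show that $\Delta$ has no large gaps we use a familiar recurrence argument (cf. Meyer 1972).

**Lemma 3.** For a subspace $D\subseteq\mathbb R^n$ and $\delta>0$, there is $\rho$ such that every $v\in D$ is within $\rho$ of a point of $\mathbb Z^n\cap(D+\delta Q)$.

*Proof:* The image of $D$ in $\mathbb R^n/\mathbb Z^n$ is totally bounded. So there are $v_1,\dots,v_r\in D$ such that each $v\in D$ satisfies $v-v_j-z\in\delta Q$ for some $j$ and some $z\in\mathbb Z^n$. This $z$ serves, with $\rho=\delta+\max_j|v_j|$. ∎

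**Lemma 4.** Let the models $(K_i,f_i)$ have nonempty cores, with each $f_i$ normalized to a probability density. Put $f=\prod_if_i$. Suppose the set $K$ in (3) is nonempty, and let $c=\sum_i\dim O_i-\dim O$. Then there are numbers $\lambda_h$, bounded away from $0$ and $\infty$, such that for every $M\subseteq L$ and every continuous $\Phi$ on $\mathcal F(S_M)$,

$$\mathbb E\big[\Phi(\Delta|M);\,\Delta\ne\emptyset\big]=h^c\lambda_h\Big(\int_Of(w)\,\Phi\big(\operatorname{cl}(\Gamma(w)|M)\big)\,dw+o(1)\Big)\tag{4}$$

as $h\to0$ and $R\to\infty$ in any manner.

*Proof:* We may assume $0\le\Phi\le1$ and work along a sequence of pairs $(h,R)$. Extend all models vacuously to $L$, and move the origin to a point of $K$. The frame becomes $\{y\in a+h\mathbb Z^n:|y-a|\le R\}$ for a fixed $a$. Let $F$ be the bound (2) for the unrestricted product $f$.

*Step 1: linearization.* Put $H_i=\operatorname{span}K_i$, $\Omega_i=\operatorname{span}O_i$ and $\Omega=\prod_i\Omega_i$. The sections of $H_i$ have the form $H_i(\omega_i)=\sigma_i\omega_i+D_i$, with $\sigma_i$ linear and $D_i$ a subspace. Put $D=\bigcap_iD_i$ and

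$$H=\{(\omega,x)\in\Omega\times\mathbb R^n:x\in H_i(\omega_i)\text{ for all }i\}.$$

The set $K$ is open in $H$, so $O$ is open in the projection $W$ of $H$ on $\Omega$. Choose a linear map $s:W\to\mathbb R^n$ with $(w,sw)\in H$, and a complement $N$ of $W$ in $\Omega$. Then $\dim N=c$ and $\Gamma(w)\subseteq sw+D$.

Write $\omega=w+h\nu$ with $w\in W$ and $\nu\in N$, so that $H_i(\omega_i)=sw+hH_i(\nu_i)$. For $0<t\le1$ and $\eta=(\eta_1,\dots,\eta_m)$ define

$$Y_t(\nu,\eta)=\bigcap_i\big(H_i(\nu_i)+\eta_i+tQ\big),\qquad \chi_t(\theta,\nu,\eta)=1\{(\theta+\mathbb Z^n)\cap Y_t(\nu,\eta)\ne\emptyset\}.$$

Put $\theta_h(w)=(a-sw)/h$. Since $\Delta\subseteq sw+hY_1(\nu,\eta)$,

$$\Delta\ne\emptyset\ \text{ implies }\ \chi_1(\theta_h(w),\nu,\eta)=1.\tag{5}$$

Consider the linear map

$$N\times(\mathbb R^n/D)\to\prod_i(\Omega_i\times\mathbb R^n)/H_i,\qquad(\nu,\xi)\mapsto\big((\nu_i,\xi)\bmod H_i\big)_i.$$

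It is injective, because $(\nu,\xi)\in H$ forces $\nu\in W\cap N=\{0\}$ and then $\xi\in D$. Suppose $\xi\in Y_1(\nu,\eta)$, with $\eta$ in its support. The $i$th component of the image is then the class of $(0,\eta_i+u_i)$ for some $u_i\in Q$, and so it is bounded. Hence there is $b>0$ such that, for $\eta$ in its support,

$$\xi\in Y_1(\nu,\eta)\ \text{ implies }\ |\nu|\le b\ \text{ and }\ \operatorname{dist}(\xi,D)\le b.\tag{6}$$

*Step 2: the periodic weight.* Define

$$\varphi_t(\theta)=\int_{|\nu|\le b}\mathbb E_\eta\,\chi_t(\theta,\nu,\eta)\,d\nu.$$

This function is $\mathbb Z^n$-periodic. Adding $\delta$ to $\theta$ has the same effect on $\chi_t$ as subtracting $\delta$ from every $\eta_i$. Translation of the density of $\eta$ is continuous in the integral norm, so $\varphi_t$ is continuous. Since $Q$ is open, $\chi_t\uparrow\chi_1$ as $t\uparrow1$. By Dini's theorem, $\varphi_t\to\varphi_1$ uniformly.

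Also $\varphi_1>0$. Indeed, given $\theta$, some cube $\theta+z+Q$ with $z\in\mathbb Z^n$ contains $\eta_1$ with positive probability. It then contains all the $\eta_i$ with positive probability. For such $\eta$ we have $\theta+z\in Y_1(0,\eta)$, and hence $\theta+z\in Y_1(\nu,\eta)$ for all small $\nu$. By continuity and periodicity, $\min\varphi_1>0$.

*Step 3: limit points of $\Delta$.* In this step and the next, $w$, $\nu$ and $\eta$ are fixed. By Lemma 1 the set

$$\widehat K=\{(\omega,\,y|M,\,d_1,\dots,d_m):(\omega_i,y+d_i)\in K_i\text{ for all }i\}$$

is relatively open and convex. Its section at $d=0$ is $K^{\downarrow M}\ne\emptyset$.

Suppose that, along a subsequence, $y_h\in\Delta$ and $y_h|M\to u$. Then $(w+h\nu,y_h|M,d_h)\in\widehat K$ for some $d_h\to0$. Lemma 1 gives $(w,u)\in\operatorname{cl}K^{\downarrow M}$. There are two consequences:

- If $w\notin\operatorname{cl}O$, then $\Delta$ is eventually empty. This is the case $M=\{0\}$.
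- If $w\in O$, then $u\in\operatorname{cl}(\Gamma(w)|M)$. This is Lemma 1 applied to $K^{\downarrow M}$ and the flat $\{w\}\times S_M$.

*Step 4: approximation of $\Gamma(w)$.* Let $w\in O$, $x\in\Gamma(w)$ and $t<1$. Consider those $h$ for which $\chi_t(\theta_h(w),\nu,\eta)=1$. Choose $\xi\in(\theta_h(w)+\mathbb Z^n)\cap Y_t(\nu,\eta)$. By (6) there is $d\in D$ with $|\xi-d|\le b$.

Apply Lemma 3 with $\delta=1-t$ to $v=(x-sw)/h-d\in D$. It gives an integer vector $z\in D+(1-t)Q$ with $|z-v|\le\rho$. Then $\xi+z\in Y_1(\nu,\eta)$. The point $y=sw+h(\xi+z)$ lies in $a+h\mathbb Z^n$, and

$$|y-x|=h\,|(\xi-d)+(z-v)|\le h(b+\rho).$$

For each $i$ we have $y\in x_i+h\eta_i+hQ$ for some $x_i\in H_i(w_i+h\nu_i)$. The points $(w_i+h\nu_i,x_i)$ of $H_i$ tend to $(w_i,x)\in K_i$. Since $K_i$ is open in $H_i$, they eventually lie in $K_i$. Since $R\to\infty$, eventually $y\in\Delta$.

Together with Step 3, this shows that along any subsequence on which $\chi_t=1$, the set $\Delta$ is eventually nonempty and $\Delta|M\to\operatorname{cl}(\Gamma(w)|M)$.

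*Step 5: integration.* Put

$$J_h=f(w+h\nu)\,\Phi(\Delta|M)\,1\{\Delta\ne\emptyset\},\qquad g(w)=1_O(w)f(w)\,\Phi\big(\operatorname{cl}(\Gamma(w)|M)\big).$$

Normalize $d\nu$ so that $dw\,d\nu$ is Lebesgue measure on $\Omega$. By (5) and (6), the left side of (4) equals $h^cI_h$, where

$$I_h=\int_W\int_{|\nu|\le b}\mathbb E_\eta J_h\,d\nu\,dw.$$

When $hb\le1$, both $J_h$ and $g(w)$ lie in $[0,F(w)]$. Evaluate $\chi_t$ and $\chi_1$ at $(\theta_h(w),\nu,\eta)$. By (5),

$$|J_h-g\chi_1|\le\chi_t|J_h-g|+F(w)(\chi_1-\chi_t).$$

By Steps 3 and 4 and the continuity of $f$ on $\prod_iO_i$, the first term tends to zero unless $w$ lies on the boundary of $O$ in $W$. That boundary is null. Since $F$ is integrable on $W$, the integral of the first term tends to zero. The integral of the second is at most $\|\varphi_1-\varphi_t\|_\infty\int_WF$. Letting $t\uparrow1$, we obtain

$$I_h-\int_Wg(w)\,\varphi_1(\theta_h(w))\,dw\to0.\tag{7}$$

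*Step 6: averaging the weight.* Fix a probability density $g_0$ on $W$ and put

$$\lambda_h=\int_Wg_0(w)\,\varphi_1(\theta_h(w))\,dw\in[\min\varphi_1,\max\varphi_1].$$

The function $g_1=g-(\int g)g_0$ has integral zero. For $k\in\mathbb Z^n$, the integral

$$\int_Wg_1(w)\,e^{2\pi i\,k\cdot(a-sw)/h}\,dw$$

is zero if $k\cdot sw$ vanishes identically. Otherwise it tends to zero by the Riemann-Lebesgue lemma. Approximating $\varphi_1$ uniformly by trigonometric polynomials gives $\int g_1(w)\varphi_1(\theta_h(w))\,dw\to0$. With (7), this yields $I_h=\lambda_h\int g+o(1)$, which proves (4). ∎

We also need to know that contradiction does not depend on the representation.

**Lemma 5.** Two convex models of the same belief function have the same core.

*Proof:* We may assume the cores $X$ and $X'$ are nonempty. Let $P$ and $P'$ be the projections of $K$ and $K'$ on $S_L$. An open set has positive plausibility exactly when it meets the core, so $\operatorname{cl}X=\operatorname{cl}X'$. The cores are open in $\operatorname{aff}P$ and $\operatorname{aff}P'$ respectively, so these hulls are the same flat $A$. Since $X$ is open in $A$ and lies in $\operatorname{cl}P'$, Lemma 1 gives $X\subseteq P'$.

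Let $x\in X$, and multiply each model by the noiseless model with focal set $\{x\}$. Lemma 4 applies to both products. Let $k$ be the dimension of the focal sets of the given belief function. Then

$$\dim K=\dim O+k=\dim A+\dim\{\omega:x\in\Gamma(\omega)\},$$

and likewise for $K'$. So $c=\dim A-k$ for both products. They also give the same probability that $\Delta\ne\emptyset$. By (4) with $\Phi=1$, the first product shows that this probability has exact order $h^c$. If $x\notin X'$, the second shows that it is $o(h^c)$. Hence $X\subseteq X'$, and the reverse inclusion follows by symmetry. ∎

**Theorem 2.** Let $\mathrm{Bel}_1,\dots,\mathrm{Bel}_m$ be convex-model belief functions. The element $\mathrm{Bel}_1\oplus\dots\oplus\mathrm{Bel}_m$ represented by the product of their models does not depend on the models chosen. If it is not $\bot$, then for every basis of $L$, every $\kappa$ as above and every $M\subseteq L$,

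$$\big(\mathrm{Bel}_1^{h,R}\oplus\dots\oplus\mathrm{Bel}_m^{h,R}\big)^{\downarrow M}\longrightarrow(\mathrm{Bel}_1\oplus\dots\oplus\mathrm{Bel}_m)^{\downarrow M}$$

as $h\to0$ and $R\to\infty$. The combination on the left is Dempster's rule on a finite frame.

*Proof:* Whether the product represents $\bot$ depends only on the cores, and hence, by Lemma 5, only on the belief functions. If it does not, then $\int_Of>0$. By (4), the finite combination is eventually defined. Dividing (4) by its case $\Phi=1$ gives the convergence. The left side does not depend on the models, so neither does its limit for $M=L$. ∎

Cores that touch without intersecting count as contradictory, as do the constraints $x>0$ and $x<0$. No convergence is asserted in that case.

**Example 3.** The random shift cannot simply be omitted, even for Gaussian belief functions. Let $Z$ and $Z'$ be independent standard Gaussian variables. The distributions of $(1+Z,1+Z)$ and $(1+Z',1-Z')$ combine to certainty of $(1,1)$. Take $\eta=0$ and $h=2/(2j+1)$, so that $1$ is a cell boundary. Almost surely the first point rounds to equal coordinates and the second to unequal ones. The finite belief functions are therefore in total conflict for every $j$.

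## 5. COMBINATION OUTSIDE THE CLASS

In a convex model, the affine hulls of the focal sets are parallel. We now show that, for focal flats of fixed dimension, associativity forces this. The obstruction is related to the inconsistencies of fiducial inference found by Lindley (1958) and Dempster (1963). No regularity of the law is assumed.

**Theorem 3.** Let $*$ be an associative operation on a class of belief functions on $\mathbb R^n$ that contains $\bot$ and the Gaussian belief functions. Suppose that:

(a) on Gaussian belief functions, $*$ is Liu's combination;

(b) if the independent focal sets of two members are flats that almost surely meet in exactly one point, their combination is the distribution of that point;

(c) if a probability distribution $\mu$ is in the class and $G$ is a Gaussian distribution with density $g$, then $\mu*G$ is proportional to $g\mu$.

If the focal set $\Gamma$ of a member $\mathrm{Bel}$ is almost surely a flat of dimension $k$, then the subspace $D$ parallel to $\Gamma$ is almost surely constant.

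*Proof:* Assume $0<k<n$, the other cases being trivial. For a $k\times n$ matrix $T$, let $J(T,D)$ be the absolute determinant of $T$ on $D$, computed in an orthonormal basis of $D$. Call $T$ *generic* if $J(T,D)>0$ almost surely. By Fubini's theorem, almost every $T$ is generic. Define locally finite measures

$$\mu_T(A)=\mathbb E\big[J(T,D)\operatorname{vol}_k(A\cap\Gamma)\big],\qquad\mu(A)=\mathbb E\operatorname{vol}_k(A\cap\Gamma).$$

For generic $T$, let $G_T$ have focal set $\{x:Tx=Z\}$, where $Z$ has the standard Gaussian density $\gamma$ on $\mathbb R^k$. By (b) and a change of variables, $\mathrm{Bel}*G_T$ is the distribution $\gamma(Tx)\mu_T(dx)$.

For large $\alpha$, let $P$ and $P_T$ be the Gaussian distributions with densities proportional to $e^{-\alpha\|x\|^2}$ and $e^{-\alpha\|x\|^2}/\gamma(Tx)$, where $\|\cdot\|$ is the Euclidean norm. By (a), $G_T*P_T=P$. Associativity and (c) give

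$$\mathrm{Bel}*P=(\mathrm{Bel}*G_T)*P_T\ \propto\ e^{-\alpha\|x\|^2}\mu_T(dx).$$

One $\alpha$ serves for any two generic matrices, so all the generic $\mu_T$ are proportional. Now average over $T$ with independent standard Gaussian entries. The average of $J(T,D)$ does not depend on $D$, so the average of $\mu_T$ is a positive multiple of $\mu$. Hence $\mu_T=\beta(T)\mu$ for every generic $T$.

Let $\psi$ be continuous with compact support. Integrate $r^{-k}\psi(x/r)$ against both sides and let $r\to\infty$. Bounded convergence gives

$$\mathbb E\Big[J(T,D)\int_D\psi\Big]=\beta(T)\,\mathbb E\int_D\psi.\tag{8}$$

A radial $\psi$ shows that $\beta(T)=\mathbb EJ(T,D)$. With this definition of $\beta$, equation (8) extends to all $T$ by continuity.

Let $D_0$ belong to the support of the law of $D$, let $0\ne v\in D_0$, and suppose $Tv=0$. Take $\psi\ge0$ positive at $v$ and supported within $\varepsilon$ of $v$. Then $\mathbb E\int_D\psi>0$. Moreover $J(T,D)=O(\varepsilon)$, uniformly over the subspaces $D$ that meet the support of $\psi$. Letting $\varepsilon\to0$ in (8) gives $\beta(T)=0$, so $J(T,D)=0$ almost surely.

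By continuity and separability, almost surely $J(T,D)=0$ for all $T$ with $Tv=0$ at once. If $v\notin D$, however, some such $T$ is invertible on $D$. Thus $v\in D$ almost surely. Applying this to a basis of $D_0$ gives $D=D_0$ almost surely. ∎

Theorem 3 excludes even an equal mixture of the Gaussian statements $x_1=Z$ and $x_2=Z$ in the plane. The next example shows that, for the limit rule, it is not enough to have convex focal sets with a common affine hull.

**Example 4.** Let $\kappa$ be uniform on $(-\frac12,\frac12)$, and let $*$ denote the limit of the finite combinations. In the plane, let $\mathrm{Bel}_1$ give mass $\frac12$ to the quadrant $[0,\infty)^2$ and mass $\frac12$ to $\mathbb R^2$. Let $\mathrm{Bel}_2$ state that $x_1$ has the standard Gaussian density $\gamma$, and let $\mathrm{Bel}_3$ state that $x_1=0$.

Then $\mathrm{Bel}_2*\mathrm{Bel}_3=\mathrm{Bel}_3$. The focal set of $\mathrm{Bel}_3$ rounds to the column $x_1=0$, which the rounded quadrant meets almost surely. So $\mathrm{Bel}_1*(\mathrm{Bel}_2*\mathrm{Bel}_3)$ gives the half-line $\{0\}\times[0,\infty)$ mass $\frac12$.

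On the other hand, $\mathrm{Bel}_1*\mathrm{Bel}_2$ has focal sets $\{u\}\times\mathbb R$ with density $\frac23\gamma(u)$, and $\{u\}\times[0,\infty)$ with density $\frac23\gamma(u)1\{u>0\}$. The probability that $u$ rounds to $0$ is an even function of $u$. Hence $(\mathrm{Bel}_1*\mathrm{Bel}_2)*\mathrm{Bel}_3$ gives the same half-line mass $\frac13$.

## 6. LOCAL COMPUTATION WITH CONVEX MODELS

By Theorem 2, an identity between convex-model belief functions may be checked on any convenient models. This gives the main result.

**Theorem 4.** Convex-model belief functions are closed under combination and marginalization, and these operations extend Liu's operations on Gaussian belief functions. They satisfy the following conditions.

(1) (Commutativity and associativity)

$$\mathrm{Bel}_1\oplus\mathrm{Bel}_2=\mathrm{Bel}_2\oplus\mathrm{Bel}_1,\qquad(\mathrm{Bel}_1\oplus\mathrm{Bel}_2)\oplus\mathrm{Bel}_3=\mathrm{Bel}_1\oplus(\mathrm{Bel}_2\oplus\mathrm{Bel}_3).$$

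(2) (Consonance) If $\mathrm{Bel}$ has label $L$ and $M'\subseteq M\subseteq L$, then

$$(\mathrm{Bel}^{\downarrow M})^{\downarrow M'}=\mathrm{Bel}^{\downarrow M'}.$$

(3) (Distributivity) If $\mathrm{Bel}_i$ has label $L_i$ and $L_1\subseteq M\subseteq L_1+L_2$, then

$$(\mathrm{Bel}_1\oplus\mathrm{Bel}_2)^{\downarrow M}=\mathrm{Bel}_1\oplus\mathrm{Bel}_2^{\downarrow M\cap L_2}.$$

*Proof:* Closure was shown in Section 3, and agreement with Liu's combination is Theorem 1(i). In Example 1, the set $\Gamma(\omega)|M$ consists of the functionals on $M$ that agree with $\omega$ on $B\cap M$. Marginalization therefore restricts $\pi$ and $E$ to $B\cap M$, as in Liu's definition.

By Theorem 2, we may represent each intermediate result by the product or marginal model that produced it. Exchanging two factors only permutes the noise coordinates. Both bracketings of three factors give the model (3) with $m=3$. This proves (1). Condition (2) follows from $(x|M)|M'=x|M'$.

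For (3), the modular law gives $L_1+(M\cap L_2)=M$, so the labels agree. Also $M+L_2=L_1+L_2$. Let $u\in S_M$. On each side, membership of $(\omega_1,\omega_2,u)$ in the model means that $u|L_1\in\Gamma_1(\omega_1)$ and that one further condition holds:

- On the left, $u$ extends to a functional $x$ on $M+L_2$ with $x|L_2\in\Gamma_2(\omega_2)$.
- On the right, some $x_2\in\Gamma_2(\omega_2)$ agrees with $u$ on $M\cap L_2$.

Linear functionals on two subspaces have a common extension exactly when they agree on the intersection. The two conditions are therefore equivalent. So the models have the same set $K$, the same projection $O$, and the same function $f_1f_2$ on $O$. ∎

**Corollary 1.** Attach a convex-model belief function to each node of a join tree whose labels are spanned by subsets of a fixed basis. Then Shafer-Shenoy propagation gives the exact marginal of the combination at every node. Suppose also that the combination is not $\bot$. If the rounded belief functions are propagated on their finite frames, every message and every marginal converges to its continuous counterpart as $h\to0$ and $R\to\infty$.

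*Proof:* Shenoy and Shafer (1990) show that conditions (1), (2) and (3) with $M=L_1$ make propagation exact. Each message is then the marginal, on the separator, of the combination over the sending subtree. The same holds for finite belief functions. For labels spanned by basis vectors, rounding commutes with vacuous extension. If the full combination is not $\bot$, neither is the combination over any subtree. Theorem 2 therefore applies to each message and each marginal. ∎

If the models have flat focal sets, so do all the messages. By Lemma 2, each message can then be stored as a density in at most as many variables as its separator has. For general convex focal sets we claim no such bound on the size of a message.

**Corollary 2.** Consider a finite mixture, with positive weights, of Gaussian belief functions on $\mathbb R^n$ whose certainty spaces are zero and whose belief spaces have equal dimension. It belongs to a class with an associative operation satisfying (a)–(c) of Theorem 3 if and only if the belief spaces coincide.

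*Proof:* Necessity is Theorem 3. If the belief spaces coincide, the mixture has a convex model by Example 1. The operation $\oplus$ satisfies (a)–(c) by Theorems 1 and 2, and is associative by Theorem 4. ∎
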